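\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\widehat\Sigma}

\title{A Necessary and Sufficient Condition for Global Convergence of the Majorized Semi-proximal Alternating Coordinate Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majorized semi-proximal alternating coordinate method (mspACM) of Dai, Wang and Zhang is designed for nonsmooth convex-concave minimax problems. It depends on a step parameter $\sigma$, majorization operators $\hS_f,\hS_g$ and semi-proximal operators $\mathcal S,\mathcal T$. We determine which of these choices admit a global convergence theorem. The iterates converge on all solvable problems whose gradient has a sufficiently small Lipschitz constant if and only if $\sigma\hS_f=c_f\mathcal S$ and $\sigma\hS_g=c_g\mathcal T$ for scalars with $c_fc_g<1/2$. We find the largest admissible Lipschitz constant within a factor $\sqrt7$, and exactly for smooth unconstrained problems when $c_f=c_g$. The result includes parameters far outside the range of the original theorem, and it shows that part of that range must be discarded. When $c_f\ne c_g$, convergence is due to the saddle structure and fails for general monotone inclusions. Under local metric subregularity we obtain an explicit linear rate, and we recover linear convergence for nonproportional operators with a problem-dependent step.

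\medskip\noindent\textbf{Key words}: minimax optimization, majorization, semi-proximal term, extragradient method, global convergence, metric subregularity.

\medskip\noindent\textbf{AMS subject classification}: 90C47, 90C30.
\end{abstract}

\section{Problem setting}

Throughout, $\mathcal X$ and $\mathcal Y$ are nonzero Euclidean spaces, and $f$ and $g$ are proper lower semicontinuous convex functions on $\mathcal X$ and $\mathcal Y$. The function $K$ is continuously differentiable near $\dom f\times\dom g$ and convex-concave on this set. We seek a saddle point of
\begin{equation}\label{P}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ L(x,y):=f(x)+K(x,y)-g(y).
\end{equation}
Two special cases will be referred to later.

\begin{example}\label{ex:poly}
If $K$ is bilinear and $f,g$ are indicator functions of polyhedra, then \eqref{P} is a polyhedral zero-sum game. All our divergent instances of \eqref{P} are of this kind.
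\end{example}

\begin{example}\label{ex:lag}
If $K(x,y)=\phi(x)+\ip{y}{Ax-b}$ and $g$ is the indicator function of the nonnegative orthant, then $L$ is the Lagrangian of $\min\{f(x)+\phi(x):Ax\le b\}$. Here $K$ is affine in $y$, so only the variable $x$ calls for a majorization.
\end{example}

The classical approach to \eqref{P} is the extragradient method of Korpelevich \cite{Kor}. Tseng \cite{Tseng} proved its linear convergence under an error bound. Solodov and Svaiter \cite{SS} introduced the hybrid proximal extragradient framework, within which Monteiro and Svaiter \cite{MS} analyzed the extragradient method with general nonsmooth terms. Cai {\it et al.} \cite{COZ} established an $O(1/\sqrt k)$ rate for the last iterate on constrained problems, and Tran-Dinh \cite{TD} treated composite problems by means of 3-cyclic monotonicity. In the extragradient method, both subproblems of an iteration are centered at the current iterate.

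Dai {\it et al.} \cite{DWZ} proposed mspACM, in which $K$ is replaced by a quadratic model with curvature $\hS=\mathrm{Diag}(\hS_f,\hS_g)$ and a semi-proximal term with operator $\Theta=\mathrm{Diag}(\mathcal S,\mathcal T)$ is added. For $\hS=0$ this is the extragradient method. For $\hS\neq0$ the second subproblem has two different centers. Theorem 3.1 of \cite{DWZ} asserts global convergence when a saddle point exists, $\hS$ majorizes the blockwise curvature of $K$, $\mathrm DK$ is $\eta_0$-Lipschitz and, with $\widehat\eta_0=\|\hS\|+\eta_0$,
\begin{equation}\label{old}
0<\sigma<\min\Big\{\frac{\lambda_{\min}(\hS+\Theta)}{\sqrt2\,\widehat\eta_0},\frac12\Big\},\qquad
\Theta\succ(\widehat\eta_0+2)\sigma I,\qquad \hS\succ\frac{6\eta_0\sigma}{1-2\sigma}I .
\end{equation}
Theorem 4.1 of \cite{DWZ} adds a linear rate under local metric subregularity. A later version of that work appeared as \cite{DWZ2}; the statements quoted here are those of the arXiv text \cite{DWZ}.

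We prove that mspACM has a global convergence guarantee, for some positive range of Lipschitz constants, if and only if
\begin{equation}\label{new}
\sigma\hS_f=c_f\mathcal S,\qquad \sigma\hS_g=c_g\mathcal T,\qquad c_fc_g<\tfrac12
\end{equation}
for some scalars $c_f,c_g\ge0$. We also determine this range up to an absolute factor. The majorization hypothesis, the bound $\sigma<1/2$ and the lower bound on $\hS$ are all unnecessary. Whereas \eqref{old} forces $c_f,c_g<1$, one of the two ratios may be arbitrarily large. In Example \ref{ex:lag} with $\hS_g=0$, for instance, every $c_f$ is allowed. In the other direction, \eqref{old} does not imply \eqref{new}, and Theorems 3.1 and 4.1 of \cite{DWZ} are false as stated. For $c_f\neq c_g$, our convergence theorem cannot follow from any analysis that uses only monotonicity and Lipschitz continuity of the saddle gradient (Remark \ref{rem:mono}).

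Section 2 contains three inequalities for consecutive proximal steps. Section 3 recalls the algorithm and proves the characterization. Linear rates are the subject of Section 4, and Section 5 states what remains open.

\section{Preliminary}

Let $\psi$ be a proper lower semicontinuous convex function on a Euclidean space, and let $W$ be self-adjoint with $0\preceq W\preceq I$. Given $z\in\dom\psi$ and arbitrary vectors $\varphi_0,\varphi_1,\varphi_2$, consider the three proximal steps
\begin{equation}\label{three}
w=\prox_\psi(z-\varphi_0),\qquad z^+=\prox_\psi\big(z+W(w-z)-\varphi_1\big),\qquad w^+=\prox_\psi(z^+-\varphi_2).
\end{equation}
We use the abbreviations
\[
a=z-w,\quad b=z^+-w,\quad a^+=z^+-w^+,\quad \delta=\varphi_1-\varphi_0,\quad \Delta=\varphi_2-\varphi_0,\quad q=Wa+\delta .
\]
The optimality conditions of \eqref{three} are
\[
\xi:=a-\varphi_0\in\partial\psi(w),\qquad \xi':=a-b-Wa-\varphi_1\in\partial\psi(z^+),\qquad \xi^+:=a^+-\varphi_2\in\partial\psi(w^+).
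\]
Putting $e=\xi'-\xi$ and $p=\varphi_1+\xi'$, we have
\begin{equation}\label{ids}
b+e=-q,\qquad p=a+\delta+e,\qquad a-b=Wa+p .
\end{equation}
The Bregman distances
\[
B=\psi(z)-\psi(w)-\ip{\xi}{a},\qquad B^+=\psi(z^+)-\psi(w^+)-\ip{\xi^+}{a^+}
\]
are nonnegative. Finally, for a fixed $z^*\in\dom\psi$, let
\[
\Gamma(u,\varphi)=\ip{\varphi}{u-z^*}+\psi(u)-\psi(z^*).
\]

The first lemma is the usual extragradient estimate; compare \cite{MS}.

\begin{lemma}\label{l1}
One has $\|b\|^2+\|e\|^2\le\|q\|^2$ and
\[
\|b\|^2-2\ip{p}{w-z^*}\le\|q\|^2-\|e\|^2-2\Gamma(w,\varphi_1).
\]
\end{lemma}
\begin{proof}
Monotonicity of $\partial\psi$ gives $\ip eb\ge0$, so the first claim follows from $b+e=-q$. The subgradient inequalities at $z^+$ and at $w$ yield
\[
\ip{\xi'}{w-z^*}\ge\psi(z^+)-\psi(z^*)-\ip{\xi'}{b}\ge\psi(w)-\psi(z^*)-\ip eb .
\]
Hence $\ip p{w-z^*}\ge\Gamma(w,\varphi_1)-\ip eb$. It remains to note that $\|b\|^2+2\ip eb=\|q\|^2-\|e\|^2$.
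\end{proof}

\begin{lemma}\label{l2}
If $W=\theta I$, then
\[
\|z^+-z^*\|^2-\|z-z^*\|^2\le\|q\|^2-\|e\|^2-\|a\|^2+2\theta(\|a\|^2+B)-2\theta\Gamma(z,\varphi_0)-2\Gamma(w,\varphi_1).
\]
\end{lemma}
\begin{proof}
By \eqref{ids}, the left side equals $\|b\|^2-\|a\|^2-2\ip{\theta a+p}{w-z^*}$. Since $a=\varphi_0+\xi$,
\[
\ip a{w-z^*}\ge\ip{\varphi_0}{z-z^*}-\ip{\varphi_0}{a}+\psi(w)-\psi(z^*)=\Gamma(z,\varphi_0)-\|a\|^2-B .
\]
Combine this with Lemma \ref{l1}.
\end{proof}

The term $2\theta B$ has the unfavorable sign, and no multiple of $\|a\|^2$ bounds it. We control it through $\|a\|^2+2B$, which is twice the composite form of Fukushima's regularized gap function \cite{Fuk}. The proof below uses subgradient inequalities around three points, a device familiar from \cite{COZ,TD}; here the points are $w$, $z^+$ and $w^+$.

\begin{lemma}\label{l3}
If $W=\theta I$ and $s=1+\theta$, then
\[
s(\|a^+\|^2+2B^+)\le s\|a\|^2+2\ip{\Delta}{z-z^+}+\|\Delta\|^2+\|\Delta-\delta\|^2-\|\delta+e\|^2-(1-\theta)\|\Delta+e\|^2 .
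\]
\end{lemma}
\begin{proof}
Let $v=\Delta+e$, $t=\delta+e$, $m=z-z^+=a-b$ and $e'=\xi^+-\xi'$. Then $a^+=a+v+e'$, and $m=sa+t$ by \eqref{ids}. The quantity
\[
B'=\psi(w^+)-\psi(z^+)+\ip{\xi'}{a^+}
\]
is nonnegative and satisfies $B^++B'=-\ip{e'}{a^+}$. Consequently
\begin{equation}\label{gapid}
\|a^+\|^2+2B^+=\|a+v\|^2-\|e'\|^2-2B'.
\end{equation}
Adding $\psi(w^+)\ge\psi(w)+\ip{\xi}{b-a^+}$ and $\psi(w)\ge\psi(z^+)-\ip{\xi'}{b}$, we find
\[
sB'\ge B'\ge\ip{e}{a^+-b}=\ip{e}{m+v+e'}.
\]
Multiply \eqref{gapid} by $s$ and use $sa=m-t$. Since $-s\|e'\|^2-2\ip e{e'}\le\|e\|^2$, we get
\begin{align*}
s(\|a^+\|^2+2B^+)-s\|a\|^2
&\le2\ip v{m-t}+s\|v\|^2-s\|e'\|^2-2\ip e{m+v+e'}\\
&\le2\ip{\Delta}{m}-2\ip vt+s\|v\|^2-2\ip ev+\|e\|^2\\
&=2\ip{\Delta}{m}+\|v-e\|^2+\|v-t\|^2-\|t\|^2-(1-\theta)\|v\|^2 .
\end{align*}
This is the assertion, because $v-e=\Delta$ and $v-t=\Delta-\delta$.
\end{proof}

\section{The algorithm and global convergence}

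Write $z=(z_1,z_2)=(x,y)$, and set
\[
h(z)=f(x)+g(y),\qquad F=(F_1,F_2)=(\mathrm D_xK,-\mathrm D_yK).
\]
The mapping $F$ is monotone on $\dom h$, and the set $\Omega$ of saddle points of $L$ is the set of zeros of $F+\partial h$. Fix $\sigma>0$ and self-adjoint positive semidefinite operators $\hS=\mathrm{Diag}(\hS_f,\hS_g)$ and $\Theta=\mathrm{Diag}(\mathcal S,\mathcal T)$ such that
\[
M:=\Theta+\sigma\hS\succ0 .
\]
In this notation the method of \cite{DWZ} reads as follows. Each subproblem separates into one problem in $x$ and one in $y$.

\begin{algorithm}[mspACM]\label{alg}
Choose $z^0\in\dom h$. For $k=0,1,\dots$, compute
\begin{align*}
z^{k+1/2}&=\argmin_z\ \sigma\Big[h(z)+\ip{F(z^k)}{z}+\tfrac12\|z-z^k\|^2_{\hS}\Big]+\tfrac12\|z-z^k\|_\Theta^2,\\
z^{k+1}&=\argmin_z\ \sigma\Big[h(z)+\ip{F(z^{k+1/2})}{z}+\tfrac12\|z-z^{k+1/2}\|^2_{\hS}\Big]+\tfrac12\|z-z^k\|_\Theta^2 .
\end{align*}
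\end{algorithm}

For $\ell>0$, let $\mathcal C(\ell)$ be the class of problems \eqref{P} satisfying the next two assumptions.

\begin{assumption}\label{A1}
$\sigma\|F(z)-F(z')\|_{M^{-1}}\le\ell\,\|z-z'\|_M$ for all $z,z'\in\dom h$.
\end{assumption}

\begin{assumption}\label{A2}
$\Omega\neq\emptyset$.
\end{assumption}

If $\mathrm DK$ is $\eta_0$-Lipschitz, Assumption \ref{A1} holds with $\ell=\sigma\eta_0/\lambda_{\min}(M)$. We say that the algorithm \emph{converges on $\mathcal C(\ell)$} if $\{z^k\}$ converges to a point of $\Omega$ for every problem in $\mathcal C(\ell)$ and every $z^0\in\dom h$. Let $\ell^*$ be the supremum of all such $\ell$, with $\ell^*=0$ if there is none.

\paragraph{Normalization.}
Take $M^{1/2}z$ as the new variable and $\sigma L$ as the new objective. Since $M$ is block diagonal, the new problem again has the form \eqref{P}, and we keep the same letters for it. Assumption \ref{A1} now says that $F$ is $\ell$-Lipschitz, and the algorithm becomes
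\begin{equation}\label{iter}
z^{k+1/2}=\prox_h\big(z^k-F(z^k)\big),\qquad z^{k+1}=\prox_h\big(z^k+W(z^{k+1/2}-z^k)-F(z^{k+1/2})\big),
\end{equation}
where
\[
W=\mathrm{Diag}(W_1,W_2)=\sigma M^{-1/2}\hS M^{-1/2},\qquad 0\preceq W\preceq I .
\]
We work in these variables unless stated otherwise. Thus \eqref{three} applies with $\psi=h$,
\[
(z,w,z^+,w^+)=(z^k,z^{k+1/2},z^{k+1},z^{k+3/2}),\qquad(\varphi_0,\varphi_1,\varphi_2)=(F(z),F(w),F(z^+)).
\]
It also applies to each block separately, and a subscript $i\in\{1,2\}$ marks the quantities of block $i$. Monotonicity of $F$ gives
\begin{equation}\label{mono}
\ip{\delta}{a}\le0,\qquad\ip{\Delta}{z-z^+}\le0 .
\end{equation}
For $z^*=(x^*,y^*)\in\Omega$ and $u\in\dom h$, convexity-concavity gives
\begin{equation}\label{Gam}
\begin{aligned}
\Gamma_1(u_1,F_1(u))&\ge L(u)-L(x^*,u_2)\ge L(u)-L(z^*),\\
\Gamma_2(u_2,F_2(u))&\ge L(u_1,y^*)-L(u)\ge L(z^*)-L(u).
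\end{aligned}
\end{equation}
Exchanging the two players and replacing $L$ by $-L$ leaves the iteration unchanged, so the blocks play symmetric roles.

When $W_1=\theta_1I$ and $W_2=\theta_2I$, we put
\[
s_i=1+\theta_i,\qquad\theta=\max\{\theta_1,\theta_2\},\qquad\Lambda=2-s_1s_2,\qquad
\chi=\begin{cases}1+2\theta,&\theta_1=\theta_2,\\1+6\theta,&\theta_1\ne\theta_2.\end{cases}
\]
Condition \eqref{new} is equivalent to $W_i=\theta_iI$ $(i=1,2)$ together with $\Lambda>0$. Indeed, $\Lambda>0$ forces $\theta_i<1$, and the correspondence is
\begin{equation}\label{corr}
\theta_1=\frac{c_f}{1+c_f},\qquad\theta_2=\frac{c_g}{1+c_g},\qquad\Lambda=\frac{1-2c_fc_g}{(1+c_f)(1+c_g)} .
\end{equation}
For $z^*\in\Omega$ and the quantities of iteration $k$, define
\begin{gather*}
A_k=s_1\|a_1\|^2+s_2\|a_2\|^2,\qquad N_k=A_k+2s_1B_1+2s_2B_2,\\
E_k=s_2\|x^k-x^*\|^2+s_1\|y^k-y^*\|^2,\qquad V_k=V_k(z^*)=E_k+\theta N_k .
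\end{gather*}
Note that the weights in $E_k$ are interchanged. We first estimate this distance.

\begin{proposition}\label{p:dist}
Let $W_i=\theta_iI$ for $i=1,2$, and let $z^*\in\Omega$. Then
\[
E_{k+1}-E_k\le-\Lambda A_k+\theta(N_k-A_k)+s_2(\|\delta_1\|^2-\|e_1\|^2)+s_1(\|\delta_2\|^2-\|e_2\|^2).
\]
\end{proposition}
\begin{proof}
By symmetry we may assume $\theta_1\ge\theta_2$. Apply Lemma \ref{l2} to each block and add the two inequalities with weights $s_2$ and $s_1$. Because $s_2\theta_1-s_1\theta_2=s_1-s_2=\theta_1-\theta_2$, it follows from \eqref{Gam} that the four terms containing $\Gamma$ add up to at most
\[
-2(\theta_1-\theta_2)\big(L(z)-L(w)\big).
\]
Convexity in $x$ and concavity in $y$ give
\[
K(w)+\ip{F_1(w)}{a_1}\le K(z_1,w_2)\le K(z)+\ip{F_2(z)}{a_2}.
\]
With the definition of $B_i$ and $a_i=F_i(z)+\xi_i$, this yields
\[
L(z)-L(w)\ge(\|a_1\|^2+B_1)-(\|a_2\|^2+B_2)+\ip{\delta_1}{a_1}.
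\]
Write $j=3-i$. Since $s_j\theta_i-(\theta_i-\theta_j)=s_i\theta_j$, we obtain
\[
E_{k+1}-E_k\le\sum_{i=1}^2\Big[s_j\big(\|q_i\|^2-\|e_i\|^2-\|a_i\|^2\big)+2s_i\theta_j(\|a_i\|^2+B_i)\Big]-2(\theta_1-\theta_2)\ip{\delta_1}{a_1}.
\]
Now expand $q_i=\theta_ia_i+\delta_i$. The coefficient of $\|a_i\|^2$ is $s_j(\theta_i^2-1)+2s_i\theta_j=-\Lambda s_i$. The inner products add up to $2s_1\theta_2\ip{\delta}{a}$, which is nonpositive by \eqref{mono}. Finally, $\sum_i2s_i\theta_jB_i\le\theta(N_k-A_k)$.
\end{proof}

Adding the regularized gap to the distance produces a decreasing quantity.

\begin{proposition}\label{p:desc}
Suppose that \eqref{new} holds, the problem belongs to $\mathcal C(\ell)$, and $\gamma:=\Lambda-\chi\ell^2>0$. Then, for all $k\ge0$ and $z^*\in\Omega$,
\begin{equation}\label{desc}
V_{k+1}\le V_k-\gamma A_k,\qquad N_{k+1}\le6A_k,\qquad\|z^{k+1}-z^{k+1/2}\|^2\le A_k .
\end{equation}
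\end{proposition}
\begin{proof}
We have $\ell^2<\Lambda\le1-\theta$ and $\|\delta\|\le\ell\|a\|$. Lemma \ref{l1} and convexity of the squared norm give
\[
\|b\|^2\le\|q\|^2\le\sum_{i=1}^2\Big(\theta_i\|a_i\|^2+\frac{\|\delta_i\|^2}{1-\theta_i}\Big)\le\sum_{i=1}^2\theta_i\|a_i\|^2+\|a\|^2=A_k ,
\]
which is the third claim. Since $\Delta-\delta=F(z^+)-F(w)$, it follows that
\begin{equation}\label{lip}
\|\delta\|^2\le\ell^2A_k,\qquad\|\Delta-\delta\|^2\le\ell^2A_k,\qquad\|\Delta\|^2\le4\ell^2A_k .
\end{equation}
Summing Lemma \ref{l3} over the blocks and using \eqref{mono}, we get
\begin{equation}\label{Nplus}
N_{k+1}-A_k\le\|\Delta\|^2+\|\Delta-\delta\|^2-\|\delta+e\|^2-(1-\theta)\|\Delta+e\|^2\le5\ell^2A_k .
\end{equation}
This proves the second claim. By Proposition \ref{p:dist}, $V_{k+1}-V_k\le-\Lambda A_k+\Psi$, where
\[
\Psi=s_2(\|\delta_1\|^2-\|e_1\|^2)+s_1(\|\delta_2\|^2-\|e_2\|^2)+\theta(N_{k+1}-A_k).
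\]
From \eqref{lip} and \eqref{Nplus} we have $\Psi\le(1+6\theta)\ell^2A_k$. This settles the case $\theta_1\neq\theta_2$.

Suppose now that $\theta_1=\theta_2=\theta$. Then $\theta<1/2$ and $A_k=(1+\theta)\|a\|^2$. By \eqref{mono}, $\|b\|^2\le\|q\|^2\le(\theta^2+\ell^2)\|a\|^2\le\|a\|^2$, so \eqref{lip} holds with $\|a\|^2$ in place of $A_k$. Insert the first bound of \eqref{Nplus} into $\Psi$ and maximize over $e$:
\begin{align*}
\Psi&\le\|\delta\|^2+\theta\|\Delta-\delta\|^2+\theta^2\|\Delta\|^2-2\theta\ip{e}{\delta+(1-\theta)\Delta}-(1+3\theta-\theta^2)\|e\|^2\\
&\le\Big[1+\theta+4\theta^2+\frac{\theta^2(3-2\theta)^2}{1+3\theta-\theta^2}\Big]\ell^2\|a\|^2 .
\end{align*}
The polynomial
\[
(2-2\theta)(1+3\theta-\theta^2)-\theta(3-2\theta)^2=2-5\theta+4\theta^2-2\theta^3
\]
is decreasing and equals $1/4$ at $\theta=1/2$. Hence the fraction in the bracket is at most $\theta(2-2\theta)$, and the bracket is at most $(1+\theta)(1+2\theta)$. Thus $\Psi\le(1+2\theta)\ell^2A_k$.
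\end{proof}

The next two propositions give the obstructions to convergence.

\begin{proposition}\label{p:bil}
Let $W_i=\theta_iI$ for $i=1,2$, and let $\ell>0$ satisfy $\ell^2\ge\Lambda$. Then Algorithm \ref{alg} fails to converge on a problem in $\mathcal C(\ell)$ with $f=g=0$ and $K$ bilinear.
\end{proposition}
\begin{proof}
Choose a unit vector in each block, denote the corresponding coordinates by $x$ and $y$, and let $K=\ell xy$. Every saddle point has $x=y=0$. Iteration \eqref{iter} gives
\[
x^+=(1-\ell^2)x-s_1\ell y,\qquad y^+=(1-\ell^2)y+s_2\ell x .
\]
Therefore
\begin{equation}\label{factor}
s_2(x^+)^2+s_1(y^+)^2=\big[1-\ell^2(\Lambda-\ell^2)\big](s_2x^2+s_1y^2),
\end{equation}
and the factor in brackets is at least one.
\end{proof}

If a block of $W$ is not scalar, no restriction on $\ell$ helps. In the example below the iterates follow an oscillator that gains energy whenever it slides along a constraint. The constrained coordinate behaves like the stop operator of hysteresis theory \cite{KP}.

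\begin{proposition}\label{p:strip}
Suppose that $W_1$ or $W_2$ is not a multiple of the identity. Then for every $\ell>0$ there are a problem in $\mathcal C(\ell)$ of the type in Example \ref{ex:poly} and a starting point for which $\dist(z^k,\Omega)\not\to0$.
\end{proposition}
\begin{proof}
\emph{The problem.} By symmetry, assume that $W_2$ is not scalar. Then there are orthonormal $n,n'\in\mathcal Y$ with $\beta:=\ip{n'}{W_2n}>0$. Take a unit vector $n_0\in\mathcal X$ and put
\begin{gather*}
\alpha=\ip n{W_2n},\qquad\alpha'=\ip{n'}{W_2n'},\qquad s=1+\ip{n_0}{W_1n_0},\\
\tau=\frac{\beta}{2(1+\alpha')},\qquad\rho=\beta-\tau(1+\alpha')=\frac\beta2,\qquad\mu=1+\alpha-\beta\tau .
\end{gather*}
Since $\beta\le1$, we have $\tau,\rho\le1/2$ and $\mu-\tau\rho>0$. Let $f$ be the indicator function of the line $\{xn_0:x\in\mathbb R\}$, and let $g$ be that of the strip $\{vn+un':v\in\mathbb R,\ |u|\le1\}$. In the coordinates $(x,v,u)$, set
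\[
K=\varepsilon x(v-\tau u),\qquad\varepsilon>0 .
\]
Then $\Omega=\{x=0,\ v=\tau u,\ |u|\le1\}$, and the problem lies in $\mathcal C(\ell)$ for small $\varepsilon$. Let $\Pi$ be the projection onto $[-1,1]$, and let bars denote the half step. Iteration \eqref{iter} reads
\begin{equation}\label{strip}
\begin{aligned}
\bar x&=x-\varepsilon(v-\tau u),&\qquad x^+&=x+(s-1)(\bar x-x)-\varepsilon(\bar v-\tau\bar u),\\
\bar v&=v+\varepsilon x,& v^+&=v+\alpha\varepsilon x+\beta(\bar u-u)+\varepsilon\bar x,\\
\bar u&=\Pi(u-\tau\varepsilon x),& u^+&=\Pi\big(u+\beta\varepsilon x+\alpha'(\bar u-u)-\tau\varepsilon\bar x\big).
\end{aligned}
\end{equation}
Define
\[
J=\frac\mu s\,x^2+v^2-\frac{\tau\mu}{\rho}\,u^2,\qquad r=1+\frac\mu\rho .
\]
We claim that, for all small $\varepsilon$, no trajectory satisfies
\begin{equation}\label{last}
J(z^0)\ge r^2>J(z^k)\qquad\text{for all }k\ge1 .
\end{equation}
Granting this, a trajectory that starts with $J\ge r^2$ has $J\ge r^2$ infinitely often. The proposition follows, because $J\le\tau^2<r^2$ on the compact set $\Omega$.

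\emph{Passage to the limit.} Suppose that trajectories satisfying \eqref{last} exist for a sequence $\varepsilon\to0$. We have $|\bar u-u|\le\tau\varepsilon|x|$, so a step of \eqref{strip} has length at most $C\varepsilon(1+|x|+|v|)$, with $C$ independent of $\varepsilon$. The set $\{J<r^2,\ |u|\le1\}$ is bounded. Hence the trajectories, including their initial points, are uniformly bounded, and along them
\begin{equation}\label{incr}
x^+-x=-\varepsilon s(v-\tau u)+O(\varepsilon^2),\qquad|v^+-v|+|u^+-u|\le C\varepsilon|x|+O(\varepsilon^2).
\end{equation}
Place $z^k$ at time $k\varepsilon$ and interpolate linearly. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $[0,\infty)$ to a Lipschitz curve $(x,v,u)$. Along this curve $J(0)=r^2$ and $J\le r^2$. By \eqref{incr}, $\dot x=-s(v-\tau u)$, and $\dot v=\dot u=0$ almost everywhere on the set of times where $x=0$.

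Consider a compact time interval on which $x>0$. For small $\varepsilon$, the corresponding iterates satisfy $x_-\le x^k\le x_+$ with fixed positive constants $x_\pm$. Since $-\tau\varepsilon x\le\bar u-u\le0$, the argument of $\Pi$ in the formula for $u^+$ is at least
\[
u+\rho\varepsilon x-O(\varepsilon^2)\ge u+\rho\varepsilon x_-/2 .
\]
Thus $u^k$ is nondecreasing on the interval, and $u^k\ge-1+\tau\varepsilon x_+$ after a number of steps bounded independently of $\varepsilon$. From then on $\bar u-u=-\tau\varepsilon x$, and so
\[
v^+=v+\mu\varepsilon x+O(\varepsilon^2),\qquad u^+=\min\{1,\ u+\rho\varepsilon x+O(\varepsilon^2)\}.
\]
In the limit, $\dot v=\mu x$, while $u$ increases at the rate $\rho x$ until it reaches $1$ and then stays there. Intervals with $x<0$ are treated by the symmetry $z\mapsto-z$. We conclude that, almost everywhere, $\dot v=\mu x$ and
\[
\text{either}\quad\dot u=\rho x,\qquad\text{or}\quad\dot u=0\ \text{ and }\ u=\operatorname{sign}x\neq0 .
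\]

\emph{The contradiction.} These equations imply
\[
\dot J=\frac{2\tau\mu}{\rho}\,u(\rho x-\dot u)=\frac{2\tau\mu}{\rho}\,|\rho x-\dot u|\ge0 .
\]
As $J\le J(0)$, we get $J\equiv r^2$ and $\dot u=\rho x$ almost everywhere. The function $\zeta=v-\tau u$ then satisfies $\dot\zeta=(\mu-\tau\rho)x$ and $\dot x=-s\zeta$, so it is a harmonic oscillation. Since $\dot u=\rho\dot\zeta/(\mu-\tau\rho)$ and $|u|\le1$, its amplitude is at most $(\mu-\tau\rho)/\rho$. At a time when $x=0$ we therefore have $|v|\le|\zeta|+\tau\le\mu/\rho$, and $J\le(\mu/\rho)^2<r^2$. This contradiction proves the claim.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\sigma>0$, $\hS\succeq0$, $\Theta\succeq0$ and $\Theta+\sigma\hS\succ0$.
\begin{itemize}
\item[\rm(a)] Algorithm \ref{alg} converges on $\mathcal C(\ell)$ for some $\ell>0$ if and only if there are $c_f,c_g\ge0$ with
\[
\sigma\hS_f=c_f\mathcal S,\qquad\sigma\hS_g=c_g\mathcal T,\qquad c_fc_g<\tfrac12 .
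\]
\item[\rm(b)] In that case, with $\Lambda$ given by \eqref{corr}, the algorithm converges on $\mathcal C(\ell)$ if $\chi\ell^2<\Lambda$, and it does not if $\ell^2\ge\Lambda$. In particular,
\[
\sqrt{\Lambda/\chi}\le\ell^*\le\sqrt\Lambda,\qquad1\le\chi<7 .
\]
If $\gamma=\Lambda-\chi\ell^2>0$, then $V_k(z^*)$ is nonincreasing for every $z^*\in\Omega$, and
\begin{equation}\label{sumres}
\sum_{k\ge0}\dist\big(0,(F+\partial h)(z^{k+1/2})\big)^2\le4V_0(z^*)/\gamma .
\end{equation}
\item[\rm(c)] If in addition $c_f=c_g$, the algorithm converges on all problems in $\mathcal C(\ell)$ with $f=g=0$ if and only if $\ell^2<\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume \eqref{new} and $\gamma>0$. By \eqref{desc}, $V_k(z^*)$ is nonincreasing and $\sum_kA_k\le V_0(z^*)/\gamma$. Hence $\{z^k\}$ is bounded, $z^k-z^{k+1/2}\to0$ and $N_k\to0$. The vector $a+\delta=F(w)+\xi$ belongs to $(F+\partial h)(z^{k+1/2})$ and has norm at most $2\sqrt{A_k}$. This gives \eqref{sumres}.

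The graph of $F+\partial h$ is closed, because $F$ extends continuously to the closure of $\dom h$ and $\partial h$ has a closed graph. So every cluster point $\bar z$ of $\{z^k\}$ lies in $\Omega$. The nonincreasing sequence $V_k(\bar z)$ tends to zero along a subsequence, and thus along the whole sequence. Therefore $z^k\to\bar z$. Together with Proposition \ref{p:bil}, this proves (b) and the sufficiency in (a).

Conversely, suppose that the algorithm converges on some $\mathcal C(\ell)$. Proposition \ref{p:strip} gives $W_i=\theta_iI$ for $i=1,2$, and Proposition \ref{p:bil} gives $\Lambda>\ell^2>0$. This is \eqref{new}.

In (c) we have $B_i=0$, so $N_k=A_k$, and Proposition \ref{p:dist} gives $E_{k+1}\le E_k-(\Lambda-\ell^2)A_k$. If $\ell^2<\Lambda$, the argument above applies with $E_k$ in place of $V_k$. The converse is Proposition \ref{p:bil}.
\end{proof}

\begin{remark}
We compare Theorem \ref{main} with earlier statements.
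\begin{itemize}
\item[a)] For $\hS=0$ it gives the classical extragradient threshold $\ell^*=1$. The sufficiency in (c) can also be deduced from the framework of \cite{SS}.
\item[b)] In the original variables, take $L(x,y)=xy$ on $\mathbb R^2$, $\eta_0=1$, $\sigma=1/4$, $\hS=20I$ and $\Theta=6I$. All hypotheses of Theorems 3.1 and 4.1 in \cite{DWZ} hold. However, $c_f=c_g=5/6$, so $\Lambda<0$, and \eqref{factor} shows that $\|z^k\|\to\infty$ whenever $z^0\ne0$. The proof in \cite{DWZ} breaks down at its inequalities (3.10) and (3.11), which use $\hS+\Theta$ as the curvature of the subproblems instead of $\sigma\hS+\Theta$.
\item[c)] A bilinear $K$ is majorized by every $\hS\succeq0$, and polyhedral problems are metrically subregular \cite{Rob}. Thus adding these hypotheses does not weaken the necessary conditions. In particular, no convergence guarantee on a class $\mathcal C(\ell)$ is possible, for any $\sigma$, if $\mathcal S$ or $\mathcal T$ is singular.
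\item[d)] If $\hS$ and $\Theta$ are multiples of $I$, then \eqref{old} implies $\ell<1-2\theta$ for $\ell=\sigma\eta_0/\lambda_{\min}(M)$. Part (b) covers this whole range when $\theta\le3/8$, because then $(1+2\theta)(1-2\theta)^2\le\Lambda$. No positive range exists when $\theta\ge\sqrt2-1$.
\end{itemize}
\end{remark}

\begin{remark}\label{rem:mono}
If $\theta_1\neq\theta_2$, iteration \eqref{iter} can diverge for a monotone $F$ with arbitrarily small Lipschitz constant. Identify each block with $\mathbb C$, let $h=0$, and let $F=-\mathrm iH$, where $H=\mathrm{Diag}(\ell,\varepsilon)$ in the basis $(1,\pm1)/\sqrt2$ and $0<|\varepsilon|<\ell$. Then $F$ is skew-symmetric over $\mathbb R$, invertible and $\ell$-Lipschitz. The iteration matrix is $I+(\mathrm i(I+W)-H)H$. In this basis, $I+W$ has diagonal entries $\bar s=(s_1+s_2)/2$ and off-diagonal entries $\beta=(\theta_1-\theta_2)/2$. As $\varepsilon\to0$, one eigenvalue of $(\mathrm i(I+W)-H)H$ is $\ell(\mathrm i\bar s-\ell)+O(\varepsilon)$. Dividing the determinant by it shows that the other is
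\[
\varepsilon\Big(\mathrm i\bar s+\frac{\beta^2}{\mathrm i\bar s-\ell}\Big)+O(\varepsilon^2).
\]
Its real part is positive for small $\varepsilon<0$, so the iteration matrix has spectral radius greater than one. The saddle structure used in Proposition \ref{p:dist} is therefore essential.
\end{remark}

\section{The rate of convergence}

The following assumption is the one used in \cite{DWZ}. Both it and Lemma \ref{l:eb} are stated in the original variables, with $R(z)=z-\prox_h(z-F(z))$.

\begin{assumption}\label{A3}
For each $z^*\in\Omega$ there is $\kappa_0>0$ such that $\dist(z,\Omega)\le\kappa_0\|R(z)\|$ for all $z\in\dom h$ near $z^*$.
\end{assumption}

A standard compactness argument extends this bound to bounded sets.

\begin{lemma}\label{l:eb}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. For every bounded set $\mathcal B$ there is $\kappa>0$ such that $\dist(z,\Omega)\le\kappa\|u\|$ whenever $z\in\mathcal B$ and $u\in(F+\partial h)(z)$.
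\end{lemma}
\begin{proof}
Otherwise there are $z_n\in\mathcal B$ and $u_n\in(F+\partial h)(z_n)$ with $\dist(z_n,\Omega)>n\|u_n\|$. Then $u_n\to0$, and a subsequence of $\{z_n\}$ converges to a point of $\Omega$. Since $z_n=\prox_h(z_n-F(z_n)+u_n)$, we have $\|R(z_n)\|\le\|u_n\|$. This contradicts Assumption \ref{A3}.
\end{proof}

We return to the normalized variables. Whenever the half step corresponds to a point of $\mathcal B$, the lemma gives
\begin{equation}\label{eb}
\dist(w,\Omega)\le\widehat\kappa\,\|a+\delta\|\le\widehat\kappa(1+\ell)\|a\|,\qquad\widehat\kappa:=\kappa\lambda_{\max}(M)/\sigma .
\end{equation}
As in \cite{Tseng} and \cite{DWZ}, we combine this error bound with the descent inequality.

\begin{theorem}\label{t:lin}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, together with \eqref{new} and $\gamma=\Lambda-\chi\ell^2>0$. Let $\kappa$ be the constant of Lemma \ref{l:eb} for the bounded set $\{z^{k+1/2}\}$, and let $U_k=\min_{z^*\in\Omega}V_k(z^*)$. Then
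\[
U_{k+1}\le\Big(1+\frac{\gamma}{8(1+\widehat\kappa)^2}\Big)^{-1}U_k\qquad\text{for all }k\ge0,
\]
and $\{z^k\}$ converges R-linearly to a saddle point.
\end{theorem}
\begin{proof}
By \eqref{desc} and \eqref{eb}, $\dist(z^{k+1},\Omega)\le(1+2\widehat\kappa)\sqrt{A_k}$. Since $s_i\le2$ and $\theta\le1$,
\[
U_{k+1}\le\big[2(1+2\widehat\kappa)^2+6\big]A_k\le8(1+\widehat\kappa)^2A_k .
\]
Applying \eqref{desc} with the point $z^*$ that attains $U_k$ gives $U_{k+1}\le U_k-\gamma A_k$. These two inequalities yield the contraction. Moreover, $\|z^{k+1}-z^k\|\le2\sqrt{A_k}\le2\sqrt{U_k/\gamma}$ decays geometrically, which proves the last assertion.
\end{proof}

The order $\Lambda/\widehat\kappa^2$ of the decrease cannot be improved. Indeed, take the example of Proposition \ref{p:bil} with a small coupling coefficient $\omega$. It satisfies the error bound in \eqref{eb} with constant $1/\omega$, and by \eqref{factor} its contraction factor is exactly $1-\omega^2(\Lambda-\omega^2)$.

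For nonproportional operators, Proposition \ref{p:strip} excludes any step size rule based only on the Lipschitz constant. A rule that also involves the error bound is still possible.

\begin{theorem}\label{t:gen}
Let $\hS\succeq0$ and $\Theta\succ0$ be arbitrary block diagonal operators. Suppose that $\mathrm DK$ is Lipschitz on $\dom h$, that $\Omega$ is nonempty and bounded, and that Assumption \ref{A3} holds. For every $z^0\in\dom h$ there is $\sigma_0>0$ such that, for all $\sigma\in(0,\sigma_0)$, Algorithm \ref{alg} converges R-linearly to a saddle point.
\end{theorem}
\begin{proof}
For $\sigma\le1$ we have $\Theta\preceq M\preceq\Theta+\hS$. So there is a bounded set $\mathcal B$, independent of $\sigma$, containing every point whose $M$-distance to $\Omega$ is at most twice that of $z^0$. Take $\kappa$ from Lemma \ref{l:eb}, and put $\theta=\|W\|$. As $\sigma\to0$, we have $\theta=O(\sigma)$, $\ell=O(\sigma)$ and $\widehat\kappa=O(1/\sigma)$. Choose $\sigma_0\le1$ so that, for $\sigma<\sigma_0$,
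\begin{equation}\label{small}
\theta+\ell\le\tfrac14,\qquad\theta(\theta+\ell)(1+\widehat\kappa)\le\tfrac1{50}.
\end{equation}

In the normalized variables let $Q=(I+W)^{-1}$, so that $\frac45I\preceq Q\preceq I$. Let $d_k$ be the $Q$-distance from $z^k$ to $\Omega$, attained at $z^*$. Assume inductively that $d_k\le d_0$. Since $z^*=\prox_h(z^*-F(z^*))$,
\[
\|w-z^*\|\le(1+\ell)\|z^k-z^*\|\le\tfrac75d_k .
\]
Hence \eqref{eb} applies, and $d_k\le\|a\|+\dist(w,\Omega)\le2(1+\widehat\kappa)\|a\|$.

By \eqref{ids}, $Q(a-b)=p-QW(\delta+e)$. We have $\|q\|\le(\theta+\ell)\|a\|$, so Lemma \ref{l1} gives $\|\delta+e\|\le2(\theta+\ell)\|a\|$. Also, $\Gamma(w,F(w))\ge0$ by \eqref{Gam}. Using Lemma \ref{l1} again, together with \eqref{small}, we obtain
\begin{align*}
d_{k+1}^2-d_k^2&\le\|b\|_Q^2-\|a\|_Q^2-2\ip{Q(a-b)}{w-z^*}\\
&\le\|q\|^2-\tfrac45\|a\|^2+\tfrac{28}5\theta(\theta+\ell)\|a\|\,d_k\\
&\le\big(\tfrac1{16}-\tfrac45+\tfrac{56}{250}\big)\|a\|^2\le-\tfrac12\|a\|^2 .
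\end{align*}
This closes the induction and gives
\[
d_{k+1}^2\le\Big(1-\frac1{8(1+\widehat\kappa)^2}\Big)d_k^2 .
\]
Finally, $\|z^{k+1}-z^k\|\le2\|a\|\le2\sqrt2\,d_k$, so $\{z^k\}$ converges R-linearly to a point of $\Omega$.
\end{proof}

\section{Some concluding remarks}

Condition \eqref{new} identifies all choices of the operators for which mspACM has a global convergence guarantee on nonsmooth convex-concave problems. The result concerns the range of validity of this method. It does not give a better oracle complexity than extragradient methods or their anchored accelerations \cite{YR}. If nonproportional operators are wanted in order to simplify the subproblems, one can center the $\hS$-term of the second subproblem at $z^k$. The resulting scheme is the extragradient method in the metric $M$, which converges for $\ell<1$.

Two questions remain open. First, for $\hS\ne0$ we have determined $\ell^*$ only within the factor $\sqrt\chi$, which is below $1.36$ if $c_f=c_g$ and below $2.65$ in general. We do not know whether $\ell^*=\sqrt\Lambda$ always holds. Second, \eqref{sumres} bounds the smallest of the first $k$ residuals by $O(1/\sqrt k)$. We have not proved this bound for the last residual when $\hS\neq0$.

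\end{document}
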